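# A Least-Squares Proof of the Two-Player Output-Feedback Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lessard and Lall found the $\mathcal H_2$-optimal controller for a continuous-time linear plant operated by two players with nested information. They assume the usual rank conditions, together with stabilizability and detectability of each subsystem. Their controller is built from four Riccati equations and two coupled linear equations. We give a short proof of their full theorem under the same assumptions: the coupled equations are solvable, every solution gives an optimal controller, and the optimal controller is unique. The idea is to leave the two coupled gains free. The centralized Youla parameter of the resulting controller is affine in these gains, so choosing them is a finite-dimensional least-squares problem. Its normal equations produce a solution of the coupled equations. The identity that shows this also proves optimality among all proper rational controllers that are stabilizing and block-triangular. The only control theory we quote is the textbook solution of the centralized problem.

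## 1 Introduction

When a system is run by several controllers that see different measurements, estimation and control can seldom be designed separately. One of the few such problems with an explicit solution is the *two-player problem*. The plant is

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{1}
$$

where each of $x$, $u$, $y$ has two components and

$$
A=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix},\qquad
B_2=\begin{bmatrix}B_{11}&0\\B_{21}&B_{22}\end{bmatrix},\qquad
C_2=\begin{bmatrix}C_{11}&0\\C_{21}&C_{22}\end{bmatrix}. \tag{2}
$$

Player 1 computes $u_1$ from $y_1$, and Player 2 computes $u_2$ from $y_1$ and $y_2$. Together they minimize the $\mathcal H_2$ norm of the map from $w$ to $z$.

Under Assumptions A1–A6 below, Lessard and Lall [1] showed that the optimal linear controller maintains one state estimate for each player. All but two of its gains come from standard Riccati equations. The remaining control gain $H$ and estimation gain $N$ come from a pair of coupled linear equations. Much of the work in [1] goes into proving that this pair has a solution.

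This paper contributes a simpler proof of that theorem. We regard $H$ and $N$ as free matrices. Every choice gives a stabilizing triangular controller, and its centralized Youla parameter is *jointly affine* in $(H,N)$. Up to a constant, the squared cost is a squared norm of this parameter, so a best choice exists. A single inner-product formula then does two jobs. Applied to changes in $H$ and $N$, it solves the coupled equations. Applied to an arbitrary admissible change of controller, it proves optimality and uniqueness.

After a review of earlier work, Section 2 fixes notation and assumptions. Section 3 describes how two stabilizing triangular controllers can differ. Section 4 states the theorem, Section 5 studies the controllers with free gains, and Section 6 completes the proof. Section 7 is a summary.

### 1.1 Prior work

The centralized problem is classical [2, 3]. With a triangular constraint, the problem remains convex in a suitable Youla parameter [4, 5], but it is infinite-dimensional. Explicit solutions were obtained for state feedback by Swigart and Lall [6] and by Shah and Parrilo [7], and for output feedback in [1].

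The proof in [1] has three separate parts. Existence of a rational optimizer comes from the Hilbert projection theorem and a Kronecker-product vectorization. Optimality of the formula is checked on a realization with five times as many states as the plant. Solvability of the coupled equations comes from a fixed-point argument, which solves two best-response problems through augmented Riccati equations and then eliminates the unknown realizations using Markov parameters. None of these steps is needed here.

Tanaka and Parrilo [8] extended the formula to chains of players and proved optimality by nested projections. They assume unique solvability of their linear equations, and refer to the earlier solution for the two-player case. Lessard and Nayyar [9] treated the discrete-time, finite-horizon problem by person-by-person optimality. The $\mathcal H_\infty$ versions are studied in [10, 11].

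Several of our ingredients come from this literature.

- The form of the controller, its centralized Youla parameter, and the block structure of the associated Gramians appear in [1, Theorems 6 and 16, Lemmas 7 and 9]. They are stated there for gains that already solve the coupled equations. We derive them for arbitrary gains.
- Lamperski and Doyle [12] used the Youla parameter centered at the centralized optimum to reduce discrete-time problems with delay constraints to finite quadratic programs. We use the same parameter.
- Lemma 2 is a form of the triangular Youla parameterization of [1, 4]. Up to normalization, its factors $\mathcal U$ and $\mathcal V$ are among the inner and co-inner factors of [8], where perturbations are also split into rectangular pieces.

We have not found the affine dependence on $(H,N)$, or the resulting proof of solvability, in earlier work.

## 2 Preliminaries

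All transfer matrices are real, rational and proper. The stable ones form $\mathcal{RH}_\infty$, and the stable strictly proper ones form $\mathcal{RH}_2$. We write $\mathcal X^*(s)=\mathcal X(-s)^{\mathsf T}$ and

$$
\langle\mathcal X,\mathcal Y\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{trace}\bigl(\mathcal X^*(\mathrm i\omega)\mathcal Y(\mathrm i\omega)\bigr)\,\mathrm d\omega .
$$

If $\mathcal X\in\mathcal{RH}_2$, then $\mathcal X^*$ lies in $\mathcal H_2^\perp$ and so is orthogonal to $\mathcal{RH}_2$. If $A_1$ and $A_2$ are Hurwitz, the Sylvester equation $A_1\Omega+\Omega A_2+A_0=0$ has exactly one solution $\Omega$.

Suppose that $D^{\mathsf T}D>0$, that $(A,B)$ is stabilizable, and that $\left[\begin{smallmatrix}A-\mathrm i\omega I&B\\C&D\end{smallmatrix}\right]$ has full column rank for all real $\omega$. Then the Riccati equation

$$
A^{\mathsf T}X+XA+C^{\mathsf T}C=K^{\mathsf T}D^{\mathsf T}DK,\qquad K=-(D^{\mathsf T}D)^{-1}(B^{\mathsf T}X+D^{\mathsf T}C)
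$$

has a unique symmetric solution for which $A+BK$ is Hurwitz [2, Chapter 13]. We denote it by $(X,K)=\operatorname{ARE}(A,B,C,D)$. Completing the square gives, for every gain $K'$,

$$
(A+BK')^{\mathsf T}X+X(A+BK')+(C+DK')^{\mathsf T}(C+DK')=(K'-K)^{\mathsf T}D^{\mathsf T}D(K'-K). \tag{3}
$$

### 2.1 Block-triangular matrices

A $2\times2$ block matrix is *triangular* if its $(1,2)$ block is zero. Sums, products and inverses of conformally partitioned triangular matrices are triangular. Let $E_1=\begin{bmatrix}I&0\end{bmatrix}^{\mathsf T}$ and $E_2=\begin{bmatrix}0&I\end{bmatrix}^{\mathsf T}$, sized according to context. We often use the fact that a triangular $T$ satisfies $TE_2=E_2T_{22}$ and $E_1^{\mathsf T}T=T_{11}E_1^{\mathsf T}$.

### 2.2 Problem statement

Let $\mathcal P$ be the plant (1)–(2), with blocks $\mathcal P_{ij}$ mapping $(w,u)$ to $(z,y)$. A controller $u=\mathcal Ky$ is *admissible* if it is triangular and internally stabilizes $\mathcal P$. The problem is

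$$
\text{minimize}\quad c(\mathcal K):=\bigl\|\mathcal P_{11}+\mathcal P_{12}\mathcal K(I-\mathcal P_{22}\mathcal K)^{-1}\mathcal P_{21}\bigr\|_2^2\quad\text{over admissible }\mathcal K. \tag{4}
$$

Define

$$
\begin{bmatrix}Q&S\\S^{\mathsf T}&R\end{bmatrix}=\begin{bmatrix}C_1&D_{12}\end{bmatrix}^{\mathsf T}\begin{bmatrix}C_1&D_{12}\end{bmatrix},\qquad
\begin{bmatrix}W&U^{\mathsf T}\\U&V\end{bmatrix}=\begin{bmatrix}B_1\\D_{21}\end{bmatrix}\begin{bmatrix}B_1\\D_{21}\end{bmatrix}^{\mathsf T}.
$$

Each of these six matrices is partitioned by player. The following assumptions are those of [1], and they hold throughout the paper.

- **A1.** $R>0$.
- **A2.** $(A_{ii},B_{ii})$ is stabilizable for $i=1,2$.
- **A3.** $\left[\begin{smallmatrix}A-\mathrm i\omega I&B_2\\C_1&D_{12}\end{smallmatrix}\right]$ has full column rank for every real $\omega$.
- **A4.** $V>0$.
- **A5.** $(C_{ii},A_{ii})$ is detectable for $i=1,2$.
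- **A6.** $\left[\begin{smallmatrix}A-\mathrm i\omega I&B_1\\C_2&D_{21}\end{smallmatrix}\right]$ has full row rank for every real $\omega$.

By A2 and A5, $(C_2,A,B_2)$ is stabilizable and detectable. Internal stability therefore agrees with the input–output definition used in [1]. Minimality of (1), which is also assumed there, will not be needed.

We use four Riccati solutions:

$$
\begin{aligned}
(X,K)&=\operatorname{ARE}(A,B_2,C_1,D_{12}), & (\tilde X,J)&=\operatorname{ARE}(A_{22},B_{22},C_1E_2,D_{12}E_2),\\
(Y,L^{\mathsf T})&=\operatorname{ARE}(A^{\mathsf T},C_2^{\mathsf T},B_1^{\mathsf T},D_{21}^{\mathsf T}), & (\tilde Y,M^{\mathsf T})&=\operatorname{ARE}(A_{11}^{\mathsf T},C_{11}^{\mathsf T},B_1^{\mathsf T}E_1,D_{21}^{\mathsf T}E_1).
\end{aligned} \tag{5}
$$

All four exist. The rank condition for $\tilde X$ follows from A3 by keeping the columns for $x_2$ and $u_2$, in which the rows for $x_1$ vanish. The condition for $\tilde Y$ follows from A6 in the same way. The matrices $A_J=A_{22}+B_{22}J$ and $A_M=A_{11}+MC_{11}$ are Hurwitz.

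## 3 Parameterization of triangular controllers

We start from the standard description of all stabilizing controllers, with no structural constraint. On $\mathcal{RH}_2$ define

$$
\langle\mathcal X,\mathcal Y\rangle_D=\langle R\mathcal XV,\mathcal Y\rangle,\qquad \|\mathcal X\|_D=\|D_{12}\mathcal XD_{21}\|_2 .
$$

By A1 and A4, these are an inner product and its norm.

**Proposition 1** (centralized $\mathcal H_2$ control [2, Theorem 12.8 and Chapter 14]). *The equations*

$$
\dot\xi=A\xi+B_2u-Le,\qquad e=y-C_2\xi,\qquad u=K\xi+\mathcal Qe \tag{6}
$$

*define a bijection between parameters $\mathcal Q\in\mathcal{RH}_\infty$ and stabilizing controllers $\mathcal K$. The cost is finite exactly when $\mathcal Q\in\mathcal{RH}_2$. In that case*

$$
c(\mathcal K)=c_{\rm cen}+\|\mathcal Q\|_D^2, \tag{7}
$$

*where $c_{\rm cen}$ is the optimal centralized cost.*

The cost formula is usually stated with $R=I$ and $V=I$. Rescaling $u$ and $y$ gives the form above. We call $\mathcal Q$ the *Youla parameter* of $\mathcal K$.

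The effect of the triangular constraint is described by four fixed stable transfer matrices:

$$
\begin{aligned}
\mathcal F&=(E_2J-KE_2)(sI-A_J)^{-1}, &\qquad \mathcal U&=E_2+\mathcal FB_{22},\\
\mathcal G&=(sI-A_M)^{-1}(ME_1^{\mathsf T}-E_1^{\mathsf T}L), & \mathcal V&=E_1^{\mathsf T}+C_{11}\mathcal G .
\end{aligned} \tag{8}
$$

The next lemma splits any admissible change of controller into a part that acts only through $u_2$ and a part that uses only $y_1$.

**Lemma 2.** *If two admissible controllers have Youla parameters $\mathcal Q,\mathcal Q'\in\mathcal{RH}_2$, then*

$$
\mathcal Q'-\mathcal Q=\mathcal U\mathcal A+\mathcal B\mathcal V\qquad\text{for some }\mathcal A,\mathcal B\in\mathcal{RH}_2 .
$$

**Proof.** Put $\rho=(sI-A)^{-1}$, $\mathcal M(K)=I-K\rho B_2$ and $\mathcal N(L)=I-C_2\rho L$. Close the loop around (6) by setting $y=\mathcal P_{22}u+v$. Then $u=\Lambda v$, where $\Lambda=\mathcal K(I-\mathcal P_{22}\mathcal K)^{-1}$ is triangular. Substituting $\xi=\rho(B_2u-Le)$ into the other two equations of (6) gives $v=\mathcal N(L)e$ and $\mathcal M(K)u=(\mathcal Q-K\rho L)e$. Hence

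$$
\mathcal Q=K\rho L+\mathcal M(K)\,\Lambda\,\mathcal N(L).
$$

The same formula holds for $\mathcal Q'$ with a triangular $\Lambda'$.

By A2 and A5, there are gains $K_d=\operatorname{diag}(K_1,J)$ and $L_d=\operatorname{diag}(M,L_2)$ such that $A+B_2K_d$ and $A+L_dC_2$ are Hurwitz. Let

$$
\begin{aligned}
\mathcal U_d&=\mathcal M(K)\mathcal M(K_d)^{-1}=I+(K_d-K)(sI-A-B_2K_d)^{-1}B_2,\\
\mathcal V_d&=\mathcal N(L_d)^{-1}\mathcal N(L)=I+C_2(sI-A-L_dC_2)^{-1}(L_d-L).
\end{aligned}
$$

Both are stable. So are their inverses, which are obtained by exchanging $K$ with $K_d$ and $L$ with $L_d$. Moreover, $\mathcal U_dE_2=\mathcal U$ and $E_1^{\mathsf T}\mathcal V_d=\mathcal V$. Now consider

$$
\mathcal D:=\mathcal U_d^{-1}(\mathcal Q'-\mathcal Q)\mathcal V_d^{-1}=\mathcal M(K_d)(\Lambda'-\Lambda)\mathcal N(L_d).
$$

The first expression lies in $\mathcal{RH}_2$, and the second is triangular. Thus $\mathcal D=E_2E_2^{\mathsf T}\mathcal D+E_1\mathcal D_{11}E_1^{\mathsf T}$, and we may take $\mathcal A=E_2^{\mathsf T}\mathcal D\mathcal V_d$ and $\mathcal B=\mathcal U_dE_1\mathcal D_{11}$. ∎

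## 4 Main result

The coupled equations of [1] have two unknowns $\Phi$ and $\Psi$, each of the same size as $A_{21}$:

$$
A_J^{\mathsf T}\Phi+\Phi A_M-(\tilde X-X_{22})(\Psi C_{11}^{\mathsf T}+U_{12}^{\mathsf T})V_{11}^{-1}C_{11}+\Gamma_X=0, \tag{9}
$$

$$
A_J\Psi+\Psi A_M^{\mathsf T}-B_{22}R_{22}^{-1}(B_{22}^{\mathsf T}\Phi+S_{12}^{\mathsf T})(\tilde Y-Y_{11})+\Gamma_Y=0. \tag{10}
$$

Here

$$
\Gamma_X=\tilde XA_{21}+J^{\mathsf T}S_{12}^{\mathsf T}+Q_{21}-X_{21}MC_{11},\qquad
\Gamma_Y=A_{21}\tilde Y+U_{12}^{\mathsf T}M^{\mathsf T}+W_{21}-B_{22}JY_{21}.
$$

A solution determines the gains

$$
H=-R_{22}^{-1}(B_{22}^{\mathsf T}\Phi+S_{12}^{\mathsf T}),\qquad N=-(\Psi C_{11}^{\mathsf T}+U_{12}^{\mathsf T})V_{11}^{-1}. \tag{11}
$$

For any real matrices $H$ and $N$ of these sizes, whether or not they come from (11), define

$$
\hat K=\begin{bmatrix}0&0\\H&J\end{bmatrix},\qquad \hat L=\begin{bmatrix}M&0\\N&0\end{bmatrix},
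$$

and let $\mathcal K(H,N)$ be the controller with state-space realization

$$
\mathcal K(H,N)=\left[\begin{array}{cc|c}
A+B_2K+\hat LC_2&0&-\hat L\\
B_2(K-\hat K)&A+LC_2+B_2\hat K&-L\\ \hline
K-\hat K&\hat K&0
\end{array}\right]. \tag{12}
$$

**Theorem 3** (Lessard and Lall [1, Theorem 6]). *Suppose the plant (1)–(2) satisfies A1–A6.*

*(i) Problem (4) has exactly one optimal controller.*

*(ii) If $\Phi,\Psi$ solve (9)–(10) and $H,N$ are given by (11), then that controller is $\mathcal K(H,N)$.*

*(iii) Equations (9)–(10) have a solution.*

The proof is given in Section 6.

## 5 Structure of the controller with free gains

In this section $H$ and $N$ are arbitrary. Write

$$
F=\hat K-K,\qquad G=\hat L-L,\qquad \hat A=A+B_2\hat K+\hat LC_2,\qquad \hat\rho=(sI-\hat A)^{-1}.
$$

The matrix $\hat A$ is triangular with diagonal blocks $A_M$ and $A_J$, so it is Hurwitz. Triangularity and (8) also give

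$$
F\hat\rho E_2=\mathcal F,\qquad E_1^{\mathsf T}\hat\rho G=\mathcal G,\qquad (I+F\hat\rho B_2)E_2=\mathcal U,\qquad E_1^{\mathsf T}(I+C_2\hat\rho G)=\mathcal V. \tag{13}
$$

The right-hand sides do not depend on $H$ or $N$.

### 5.1 Affine dependence on the gains

**Lemma 4.** *The controller $\mathcal K(H,N)$ is admissible, and its Youla parameter is $\mathcal Q(H,N)=F\hat\rho G\in\mathcal{RH}_2$. For all real matrices $h$ and $g$ of the sizes of $H$ and $N$,*

$$
\mathcal Q(H+h,N+g)=\mathcal Q(H,N)+\mathcal Uh\mathcal G+\mathcal Fg\mathcal V. \tag{14}
$$

**Proof.** With states $\zeta$ and $\xi$, and with $e=y-C_2\xi$, the realization (12) reads

$$
\dot\zeta=(A+B_2K)\zeta-\hat L(y-C_2\zeta),\qquad \dot\xi=A\xi+B_2u-Le,\qquad u=K\zeta+\hat K(\xi-\zeta).
$$

The state $\zeta$ is driven by $y_1$ alone, and $u_1=E_1^{\mathsf T}K\zeta$. So the controller is triangular. The difference $\eta=\xi-\zeta$ satisfies

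$$
\dot\eta=\hat A\eta+Ge,\qquad u=K\xi+F\eta .
$$

This is (6) with $\mathcal Q=F\hat\rho G\in\mathcal{RH}_2$, so the controller is stabilizing.

Replacing $H$ by $H+h$ adds $E_2hE_1^{\mathsf T}$ to $F$ and $B_2E_2hE_1^{\mathsf T}$ to $\hat A$. The new resolvent satisfies $\hat\rho'=\hat\rho+\hat\rho B_2E_2hE_1^{\mathsf T}\hat\rho'$. By (13), the Youla parameter therefore changes by

$$
(I+F\hat\rho B_2)E_2\,h\,E_1^{\mathsf T}\hat\rho'G=\mathcal Uh\mathcal G .
$$

Replacing $N$ by $N+g$ instead adds $E_2gE_1^{\mathsf T}$ to $G$, and gives $\hat\rho'=\hat\rho+\hat\rho'E_2gE_1^{\mathsf T}C_2\hat\rho$. The change is then

$$
F\hat\rho'E_2\,g\,E_1^{\mathsf T}(I+C_2\hat\rho G)=\mathcal Fg\mathcal V .
$$

Neither change depends on $(H,N)$, so making one after the other proves (14). ∎

### 5.2 Gramian identities

Let $P$ and $Z$ be the Gramians defined by

$$
\hat A^{\mathsf T}P+P\hat A+F^{\mathsf T}RF=0,\qquad \hat AZ+Z\hat A^{\mathsf T}+GVG^{\mathsf T}=0. \tag{15}
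$$

By Parseval's theorem and (13),

$$
P_{22}=\frac1{2\pi}\int_{-\infty}^\infty\mathcal F^*R\mathcal F\,\mathrm d\omega,\qquad Z_{11}=\frac1{2\pi}\int_{-\infty}^\infty\mathcal GV\mathcal G^*\,\mathrm d\omega. \tag{16}
$$

Put $\hat\Phi=X_{21}+P_{21}$ and $\hat\Psi=Y_{21}+Z_{21}$. The residuals

$$
\varepsilon=R_{22}H+B_{22}^{\mathsf T}\hat\Phi+S_{12}^{\mathsf T},\qquad \sigma=NV_{11}+\hat\Psi C_{11}^{\mathsf T}+U_{12}^{\mathsf T} \tag{17}
$$

vanish exactly when $H,N,\hat\Phi,\hat\Psi$ are related by (11).

**Lemma 5.** *We have $P_{22}=\tilde X-X_{22}$ and $Z_{11}=\tilde Y-Y_{11}$. Furthermore,*

$$
A_J^{\mathsf T}\hat\Phi+\hat\Phi A_M+P_{22}NC_{11}+\Gamma_X=0,\qquad A_J\hat\Psi+\hat\Psi A_M^{\mathsf T}+B_{22}HZ_{11}+\Gamma_Y=0, \tag{18}
$$

$$
E_2^{\mathsf T}(RF+B_2^{\mathsf T}P)=\varepsilon E_1^{\mathsf T},\qquad (GV+ZC_2^{\mathsf T})E_1=E_2\sigma. \tag{19}
$$

**Proof.** Let $\hat X=X+P$ and $\hat C=C_1+D_{12}\hat K$. Adding (3), with $K'=\hat K$, to the first equation of (15) gives

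$$
(A+B_2\hat K)^{\mathsf T}\hat X+\hat X(A+B_2\hat K)+\hat C^{\mathsf T}\hat C+(\hat LC_2)^{\mathsf T}P+P\hat LC_2=0 .
$$

Since $(A+B_2\hat K)E_2=E_2A_J$ and $\hat LC_2E_2=0$, the $(2,2)$ block is

$$
A_J^{\mathsf T}\hat X_{22}+\hat X_{22}A_J+(C_1E_2+D_{12}E_2J)^{\mathsf T}(C_1E_2+D_{12}E_2J)=0 .
$$

By (3), $\tilde X$ solves this Lyapunov equation too, so $\hat X_{22}=\tilde X$. The $(2,1)$ block is then

$$
A_J^{\mathsf T}\hat\Phi+\hat\Phi A_{11}+\tilde XA_{21}+Q_{21}+J^{\mathsf T}S_{12}^{\mathsf T}+(\tilde XB_{22}+S_{22}+J^{\mathsf T}R_{22})H+(P_{21}M+P_{22}N)C_{11}=0 .
$$

The coefficient of $H$ is zero by the definition of $J$. Substituting $P_{21}=\hat\Phi-X_{21}$ gives the first equation of (18). Since $RK=-B_2^{\mathsf T}X-S^{\mathsf T}$, we also have

$$
E_2^{\mathsf T}(RF+B_2^{\mathsf T}P)=E_2^{\mathsf T}(R\hat K+B_2^{\mathsf T}\hat X+S^{\mathsf T})=\begin{bmatrix}\varepsilon&\ R_{22}J+B_{22}^{\mathsf T}\tilde X+S_{22}^{\mathsf T}\end{bmatrix}=\varepsilon E_1^{\mathsf T}.
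$$

The other half is dual. With $\hat Y=Y+Z$ and $\hat B=B_1+\hat LD_{21}$,

$$
(A+\hat LC_2)\hat Y+\hat Y(A+\hat LC_2)^{\mathsf T}+\hat B\hat B^{\mathsf T}+B_2\hat KZ+Z(B_2\hat K)^{\mathsf T}=0 .
$$

The $(1,1)$ block gives $\hat Y_{11}=\tilde Y$, and the $(2,1)$ block is

$$
A_{22}\hat\Psi+\hat\Psi A_M^{\mathsf T}+A_{21}\tilde Y+W_{21}+U_{12}^{\mathsf T}M^{\mathsf T}+N(C_{11}\tilde Y+U_{11}+V_{11}M^{\mathsf T})+B_{22}(HZ_{11}+JZ_{21})=0 .
$$

The coefficient of $N$ is zero by the definition of $M$. Substituting $Z_{21}=\hat\Psi-Y_{21}$ gives the second equation of (18). Finally, $(GV+ZC_2^{\mathsf T})E_1=(\hat LV+\hat YC_2^{\mathsf T}+U^{\mathsf T})E_1=E_2\sigma$. ∎

### 5.3 Orthogonality

The residuals determine the inner product of $\mathcal Q(H,N)$ with every direction allowed by Lemma 2.

**Lemma 6.** *For all $\mathcal A,\mathcal B\in\mathcal{RH}_2$ of compatible sizes,*

$$
\bigl\langle\mathcal Q(H,N),\ \mathcal U\mathcal A+\mathcal B\mathcal V\bigr\rangle_D=\langle\varepsilon\mathcal GV,\mathcal A\rangle+\langle R\mathcal F\sigma,\mathcal B\rangle. \tag{20}
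$$

**Proof.** Multiplying the equations (15) on both sides by resolvents gives

$$
\hat\rho^*F^{\mathsf T}RF\hat\rho=P\hat\rho+\hat\rho^*P,\qquad \hat\rho GVG^{\mathsf T}\hat\rho^*=\hat\rho Z+Z\hat\rho^* .
$$

Together with (19) and the expressions for $\mathcal U$ and $\mathcal V$ in (13), these yield

$$
\mathcal U^*RF\hat\rho=\varepsilon E_1^{\mathsf T}\hat\rho+E_2^{\mathsf T}B_2^{\mathsf T}\hat\rho^*P,\qquad \hat\rho GV\mathcal V^*=\hat\rho E_2\sigma+Z\hat\rho^*C_2^{\mathsf T}E_1. \tag{21}
$$

The left side of (20) equals

$$
\langle\mathcal U^*RF\hat\rho GV,\mathcal A\rangle+\langle RF\hat\rho GV\mathcal V^*,\mathcal B\rangle .
$$

Substitute (21). The terms containing $\hat\rho^*$ lie in $\mathcal H_2^\perp$ and contribute nothing. By (13), the remaining terms form the right side of (20). ∎

## 6 Proofs

### 6.1 Optimality of the controller

**Proof of Theorem 3, Part (ii).** Let $\Phi,\Psi$ solve (9)–(10), and define $H,N$ by (11). By Lemma 5, equations (9)–(10) say that $\Phi$ and $\Psi$ solve the same Sylvester equations (18) as $\hat\Phi$ and $\hat\Psi$. Hence $\Phi=\hat\Phi$ and $\Psi=\hat\Psi$, and (11) becomes $\varepsilon=0$ and $\sigma=0$.

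By Lemma 4, $\mathcal K(H,N)$ is admissible. Call its Youla parameter $\mathcal Q$. Let $\mathcal K'$ be any admissible controller of finite cost, with Youla parameter $\mathcal Q'$. Lemmas 2 and 6 give $\langle\mathcal Q,\mathcal Q'-\mathcal Q\rangle_D=0$. By (7),

$$
c(\mathcal K')=c\bigl(\mathcal K(H,N)\bigr)+\|\mathcal Q'-\mathcal Q\|_D^2 .
$$

So $\mathcal K(H,N)$ is optimal, and every other admissible controller has strictly larger cost. ∎

### 6.2 Solvability of the coupled equations

**Proof of Theorem 3, Part (iii).** By (14), the parameters $\mathcal Q(H,N)$ form a finite-dimensional affine subspace of $\mathcal{RH}_2$. Choose $(H,N)$ so that $\mathcal Q(H,N)$ is its point of least norm $\|\cdot\|_D$. This point is orthogonal to $\mathcal Uh\mathcal G+\mathcal Fg\mathcal V$ for all $h$ and $g$. Apply (20) with $\mathcal A=h\mathcal G$ and $\mathcal B=\mathcal Fg$, and evaluate the integrals by (16):

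$$
\operatorname{trace}(Z_{11}\varepsilon^{\mathsf T}h)+\operatorname{trace}(\sigma^{\mathsf T}P_{22}\,g)=0\qquad\text{for all }h,g .
$$

The normal equations are therefore $\varepsilon Z_{11}=0$ and $P_{22}\sigma=0$. By (17), they read

$$
HZ_{11}=-R_{22}^{-1}(B_{22}^{\mathsf T}\hat\Phi+S_{12}^{\mathsf T})Z_{11},\qquad P_{22}N=-P_{22}(\hat\Psi C_{11}^{\mathsf T}+U_{12}^{\mathsf T})V_{11}^{-1}.
$$

These are exactly the products through which $H$ and $N$ enter (18). Substituting them there, with $P_{22}=\tilde X-X_{22}$ and $Z_{11}=\tilde Y-Y_{11}$, shows that $\hat\Phi,\hat\Psi$ solve (9)–(10). ∎

The argument does not require $P_{22}$ or $Z_{11}$ to be invertible, or the minimizing gains to be unique.

### 6.3 Existence and uniqueness

**Proof of Theorem 3, Part (i).** Part (iii) provides a solution of (9)–(10). The proof of Part (ii) shows that the resulting controller is the unique optimum. ∎

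This completes the proof of the theorem. The same identities also show that the coupled equations are nonsingular. This is not part of Theorem 3, although [8] cites it as known for two players.

**Corollary 7.** *Under A1–A6, the solution of (9)–(10) is unique.*

**Proof.** Suppose two solutions have gains $(H,N)$ and $(H+h,N+g)$. They give the same controller, so (14) yields $\mathcal Uh\mathcal G=-\mathcal Fg\mathcal V$. The proof of Lemma 2 supplies a stable left inverse $E_2^{\mathsf T}\mathcal U_d^{-1}$ of $\mathcal U$. Hence $h\mathcal G=\mathcal C\mathcal V$ for some $\mathcal C\in\mathcal{RH}_2$. Since $\sigma=0$, equation (21) shows that $\mathcal GV\mathcal V^*\in\mathcal H_2^\perp$. Therefore

$$
\operatorname{trace}(hZ_{11}h^{\mathsf T})=\langle h\mathcal GV,h\mathcal G\rangle=\langle h\mathcal GV\mathcal V^*,\mathcal C\rangle=0 .
$$

Because $Z_{11}\ge0$, it follows that $hZ_{11}=0$. By (18), the two solutions have the same $\Psi$. They then have the same $N$ by (11), and the same $\Phi$ by (18). ∎

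## 7 Summary

We have proved all three parts of the two-player theorem of Lessard and Lall under its original assumptions, starting from the centralized $\mathcal H_2$ solution. The two gains that couple estimation and control enter the Youla parameter affinely. The coupled equations are therefore solvable because a finite-dimensional least-squares problem always has a minimizer. Formula (20) supplies the normal equations of that problem. It also shows that the resulting Youla parameter is orthogonal to every admissible perturbation, so optimality and uniqueness follow from the Pythagorean theorem.
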